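\documentclass[11pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\ladder}{\textnormal{\textsc{Ladder}}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}}
\newcommand{\algbox}[2]{\par\medskip\noindent\fbox{\parbox{.97\textwidth}{%
\underline{\emph{#1}}\par\smallskip #2}}\par\medskip}

\title{\bf Tight Time Bounds for Robust Static\\ Contention Resolution without Listening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In static contention resolution, $n$ nodes start together and each must send alone once on a shared channel, while an adversary may jam $d$ slots. Jiang and Zheng achieved the optimal time $O(n+d)$ without collision detection, using nodes that monitor the channel, and raised the question of what happens when this feedback has a cost. In the absence of jamming, linear time needs no listening at all.

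We prove that, for nodes with independent private coins, jamming makes listening necessary, and we determine the price of not listening. For every integer $k\ge1$ and every $\kappa\in(k,k+1)$, the smallest $f$ for which time $f(n)+\kappa d$ is achievable without listening is $\Theta(n\log^{(k)}n/\log^{(k+1)}n)$, where $\log^{(k)}$ is the $k$-fold logarithm. For $d=n$ the optimal time is $\Theta(n\log^*n)$, and it is $(1+o(1))\,n\log^*n$ if the nodes know $n$ and $d$. These lower bounds allow identifiers and arbitrary correlations among a node's own transmissions, and the adversary only jams a fixed set of slots. The upper bounds hold with high probability against an adaptive adversary.

We also bound the amount of listening that restores linear time for identical nodes that know neither $n$ nor $d$. For every fixed $k$, it suffices that each node listens $O(\log(n+d)\log^{(k)}(n+d))$ times. Conversely, in every $O(n+d)$-time algorithm a node can be forced to listen $\Omega(\log d\,\log^{(k)}d)$ times, for some fixed $k$.
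\end{abstract}

\section{Introduction}\label{sec:intro}

Devices that share a radio frequency have to take turns, although nobody is in charge of handing the turns out. \emph{Contention resolution} is the usual abstraction of this task. This paper is about its \emph{static} (or batch) version, in which $n$ nodes become active together, each holding one message.

Time consists of synchronous slots $1,2,\dots$. In every slot an active node sends, listens, or sleeps. The slot is a \emph{success} if exactly one node sends and the slot is not jammed. In that case the sender is acknowledged and leaves. A listening node learns whether the slot was a success, but it has no collision detection, so it cannot tell why a slot failed. A sleeping node learns nothing. An algorithm is \emph{listening-free}, or acknowledgment-based, if its nodes only send and sleep. Binary exponential backoff is the best known example.

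\head{Performance metrics.} We are interested in three quantities.
\begin{itemize}[topsep=2pt,itemsep=0pt]
\item \textsc{Time}. This is the number of slots until every node has succeeded.
\item \textsc{Energy}. We count separately the largest number of times a node sends and the largest number of times a node listens. These are the \emph{sending cost} and the \emph{listening cost}.
\item \textsc{Robustness}. An adversary, Eve, may jam up to $d$ slots. A time bound $f(n)+\kappa d$ says that each jammed slot costs the algorithm at most $\kappa$ slots.
\end{itemize}

\head{Existing results.} Without jamming, the static problem is solved in $O(n)$ slots by sawtooth backoff~\cite{GL85,GT92,BFH05}, which is listening-free. With jamming, Jiang and Zheng~\cite{JZ22} obtained the optimal time $O(n+d)$ with sending cost $O(\log^2n+\log^2d)$. Their static algorithm depends on feedback: every node watches a control channel and roughly doubles its sending probability after each success there. The same paper contains a two-channel algorithm that never listens. On a batch it takes $O(n\log n+d)$ slots, and this is the best listening-free bound of the form $f(n)+O(d)$ that we know of. Jiang and Zheng close by asking about models in which feedback is not free.

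So linear time is compatible with jamming, and it is compatible with not listening. Is it compatible with both? We are not aware of an earlier result that excludes a listening-free $O(n+d)$ algorithm for a batch. The superlinear lower bounds under jamming in~\cite{BKKP20,CJZ21,JZ22} all inject nodes over time.

\head{Contribution and new results.} We show that the answer is no, and we find the optimal listening-free time. Its dependence on $\kappa$ is a staircase: whenever $\kappa$ passes an integer, the overhead per node drops exponentially, but it never becomes constant. We then show that slightly more than logarithmically many listening slots are necessary and sufficient to remove the overhead.

We first complete the model. Each node has its own random tape, and \emph{the tapes of different nodes are independent}. (Remark~\ref{rem:coin} shows that the lower bounds need this standard assumption.) As in~\cite{JZ22}, an \emph{adaptive} adversary sees everything the nodes did in earlier slots, but not their coins for the current slot. An \emph{oblivious} adversary knows the algorithm and fixes the jammed slots in advance. Throughout, $n,d\ge1$. An event holds \emph{with high probability} (w.h.p.) in $N$ if it fails with probability at most $N^{-\alpha}$, where $\alpha\ge1$ is any constant fixed beforehand. If $N$ is not named, it is $n+d$.

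\begin{definition}[\textbf{Uniformity}]
An algorithm is \emph{uniform} if all nodes run the same program and are given neither $n$ nor $d$. In a \emph{non-uniform} algorithm, the program of a node may depend on $n$, on $d$, and on a unique identifier in $[n]=\{1,\dots,n\}$.
\end{definition}

We write $\log$ for the binary logarithm. Let $\log^{(0)}x=x$ and $\log^{(j+1)}x=\max\{1,\log(\log^{(j)}x)\}$. Let $\log^*x=0$ for $x\le1$, and $\log^*x=1+\log^*(\log x)$ otherwise. Our bounds involve
\[
\varphi_k(n)=\frac{\log^{(k)}n}{\log^{(k+1)}n}
\qquad\text{and}\qquad
\lambda=\lambda(n,d)=\max\{0,\ \log^*n-\log^*(d/n)\}.
\]
Hidden constants may depend on $\alpha$ and on the constants fixed in each statement. We begin with the algorithmic results, all of which hold against an adaptive adversary.

\begin{theorem}[\textbf{Trade-off Upper Bound}]\label{thm:up-trade}
For every integer $k\ge1$ and real $\kappa>k$, there is a uniform listening-free algorithm with time at most $\kappa d+O(n\varphi_k(n))$ and sending cost $O(\log^2(n+d))$, w.h.p.
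\end{theorem}

\begin{theorem}[\textbf{Total Time Upper Bound}]\label{thm:up-total}
(a) If the nodes are given $n$ and $d$, there is a listening-free algorithm with time at most $\lambda d+O(n+d)$, w.h.p. (b) There is a uniform listening-free algorithm that, for $n\ge2$, has time $O(n+d\log^*n)$ and sending cost $O(\log^2(n+d))$, w.h.p.
\end{theorem}

\begin{theorem}[\textbf{Listening Upper Bound}]\label{thm:up-listen}
For every integer $k\ge1$, there is a uniform algorithm with time $O(n+d)$, sending cost $O(\log^2(n+d))$, and listening cost $O(\log(n+d)\log^{(k)}(n+d))$, w.h.p.
\end{theorem}

Our main results are the following lower bounds.

\begin{theorem}[\textbf{Trade-off Lower Bound}]\label{thm:low-trade}
Fix an integer $k\ge1$ and a real $0<\kappa<k+1$. Suppose that, for all $n$ and $d$, a possibly non-uniform listening-free algorithm finishes within $f(n)+\kappa d$ slots with probability at least $1/2$ against every oblivious adversary. Then $f(n)=\Omega(n\varphi_k(n))$.
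\end{theorem}

\begin{theorem}[\textbf{Total Time Lower Bound}]\label{thm:low-total}
Fix $n$ and $d$. Suppose a possibly non-uniform listening-free algorithm finishes within $T^*$ slots with probability at least $1/2$ against every oblivious adversary. Then
\[
T^*\ge\max\{n+d,\ (\lambda-\log^*\lambda-8)\,d\}.
\]
\end{theorem}

\begin{theorem}[\textbf{Listening Lower Bound}]\label{thm:low-listen}
Fix an integer $k\ge1$ and reals $C>0$ and $0<\kappa<k+1$. Suppose that, for all $n$ and $d$, a uniform algorithm finishes within $Cn+\kappa d$ slots with probability at least $1/2$ against every oblivious adversary. If Eve jams the first $d$ slots and $d$ is large enough, then each node listens $\Omega(\log d\,\log^{(k+1)}d)$ times with probability more than $1/2$. This holds even with collision detection.
\end{theorem}

Theorems~\ref{thm:up-trade} and~\ref{thm:low-trade} match at every non-integer $\kappa>1$. For instance, the optimal $f(n)$ is $\Theta(n\log n/\log\log n)$ for $1<\kappa<2$, and $\Theta(n\log\log n/\log\log\log n)$ for $2<\kappa<3$. By Theorems~\ref{thm:up-total} and~\ref{thm:low-total}, the optimal listening-free time for known parameters is $\Theta(n+d+\lambda d)$ for all $n$ and $d$. For $d=n$ it is $(1+o(1))\,n\log^*n$. When $d=O(n)$, ignorance of the parameters costs only a constant factor. Finally, Theorem~\ref{thm:up-listen} retains both guarantees of the static algorithm of~\cite{JZ22} with very little listening, and Theorem~\ref{thm:low-listen} shows that its factor $\log^{(k)}$ cannot be replaced by $\log^*$.

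\head{Additional related work.} The survey~\cite{BCGY24} covers adversarial contention resolution broadly. For batches without jamming, Bender et al.~\cite{BFH05} proved a superlinear lower bound for backoff with monotone windows, a restriction that sawtooth backoff escapes. For nodes that arrive over time and have no global clock, superlinear lower bounds for acknowledgment-based protocols were proved by De Marco, Kowalski, and Stachowiak~\cite{DKS22}. Cai et al.~\cite{CCD26} obtained tight bounds in that setting for memoryless protocols. These results draw their hardness from the arrival times. In our lower bounds the nodes are synchronized, and they need not be memoryless.

Listening cost has mostly been studied with stronger feedback or without jamming. With collision detection, Bender et al.~\cite{BFGKY24} achieve constant throughput under jamming and dynamic arrivals with polylogarithmically many channel accesses. Without jamming, $O(\log\log^*n)$ expected accesses suffice given collision detection and control messages~\cite{BKPY16}. Chang et al.~\cite{CKPWZ17} proved energy lower bounds of $\Omega(\log\log^*n)$ with collision detection and $\Omega(\log^*n)$ without it. Their $\log^*n$ is the cost of not knowing $n$, whereas ours remains when $n$ is known.

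Several of our ingredients are borrowed. Running backoff at different rates on parallel channels is the design of~\cite{JZ22}, which builds on~\cite{BKKP20}. Increasing the number of attempts along a tower of exponentials is familiar from parallel load balancing; see, e.g.,~\cite{LW11}. The surviving nodes in our lower bound play the role of a stopping set in iterative decoding~\cite{DPTRU02}, a notion that has been applied to coded slotted ALOHA with random erasures~\cite{IBGP14}. Adding up a cost over geometrically growing time scales, as we do for Theorem~\ref{thm:low-listen}, follows the energy lower bound of~\cite{JZ22}.

\head{Paper outline.} Section~\ref{sec:overview} explains the ideas and collects the tools. Section~\ref{sec:free} presents the listening-free algorithms, and Section~\ref{sec:limited} the algorithm with limited listening. Section~\ref{sec:lower} proves the lower bounds and does not depend on Sections~\ref{sec:free} and~\ref{sec:limited}. Section~\ref{sec:future} lists what remains open.

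\section{Technical Overview}\label{sec:overview}

\textbf{Contention.} Suppose the active nodes send independently in an unjammed slot, each with probability at most $1/2$. The sum $\rho$ of these probabilities is the \emph{contention}. Since $1-p\ge4^{-p}$ on $[0,1/2]$, a node that sends with probability $p$ succeeds with probability at least $p4^{-\rho}$. The slot is a success with probability between $\rho4^{-\rho}$ and $\rho$. We use these standard facts (cf.~\cite[Lemma~2.1]{JZ22}) together with the next lemma, which is proved in the appendix.

\begin{lemma}\label{lem:thin}
Fix a history after which at most $x$ nodes are active. Suppose $w$ of the later slots are \emph{counted}, and whether a slot is counted is determined before the nodes toss their coins for it. Suppose also that in a counted slot every active node succeeds with conditional probability at least $q$. Let $Y$ be the number of nodes that are active after the $w$-th counted slot. Then:
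\begin{enumerate}[label=(\alph*),nosep]
\item $\Pr[Y>y]\le e^{-y}$ for every $y>0$ with $qw\ge\ln(x/y)+2$;
\item $\Pr[Y>0]\le xe^{-qw}$.
\end{enumerate}
\end{lemma}

\head{Overview of the listening-free algorithms.} Say that a slot has \emph{rate} $a$ if the nodes send in it with probability $a/N$, where $N$ is the time scale. Rate $a$ is useless while far more than $N/a$ nodes are active. Once the population has fallen to about $N/a$, some $\Theta(N)$ unjammed slots of this rate reduce it to $N/2^{\Omega(a)}$. An exponentially larger rate can then take over, and rate $\Theta(\log N)$ removes the last nodes. Thus $k$ rates can serve a population of about $N/\varphi_k(N)$, and about $\log^*N$ rates can serve a population of $\Theta(N)$. Nodes that do not listen cannot tell which rate Eve has attacked. Each rate must therefore get more than $d$ slots, and $k$ rates cost $kd$ slots.

\head{Overview of the algorithm with limited listening.} Feedback is only needed to replace the low rates. If the population can be reduced to $N/\log^{(k+1)}N$, then $O(k)$ rates finish the job. Above this threshold the population is large enough for each node to estimate it from very few random listening slots.

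\head{Lower bounds.} A general algorithm has no rates. Different nodes may prefer different slots, and a node's transmissions may be correlated, so that one departure sets off a long cascade of others. We avoid following this process by looking at \emph{blocks}, which are sets of $b$ slots. A block is \emph{light} if, on average, only a small fraction of the nodes plan to send in it.

The key observation is that the slots of the first $b$ successes form a block in which only $b$ nodes planned to send. By a union bound, this block is very likely to be light. So Eve stops almost all progress if she jams a maximal collection of disjoint light blocks.

This collection may be too large for her budget. However, a typical node uses only a small fraction of its blocks. By the pigeonhole principle there is a sub-population, exponentially smaller than the original one, whose members all use the same few blocks. Eve jams these few blocks, and the whole collection becomes useless to the sub-population. She then repeats the argument with the sub-population and the remaining slots. The collections found at different levels are disjoint. If $k+1$ levels can be formed before the population runs out, one collection holds at most a $1/(k+1)$ fraction of the slots, and Eve can jam that one completely.

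\head{Concentration inequalities.} We only need Chernoff bounds; see, e.g.,~\cite{MU17}.

\begin{lemma}[Chernoff Bound]\label{lem:chernoff}
Let $X$ be a sum of independent $0$-$1$ variables with $\mathbb{E}[X]=\mu$. Then $\Pr[X\le\mu/2]\le e^{-\mu/8}$, $\Pr[X\ge2\mu]\le e^{-\mu/3}$, and $\Pr[X\ge t]\le2^{-t}$ for all $t\ge6\mu$.
\end{lemma}

By the usual coupling, these bounds also apply to dependent trials whose conditional success probabilities are bounded on the appropriate side. In particular, suppose a node's sending (or listening) probabilities are bounded by fixed numbers with sum $\mu$. The third bound and a union bound show that the sending (or listening) cost is then $O(\mu+\log(n+d))$ w.h.p. For energy it therefore suffices to add up probabilities.

\section{The Listening-free Scenario}\label{sec:free}

We arrange the rates in two ways. If there are only $k$ of them, we interleave them. This keeps the coefficient of $d$ close to $k$ although $d$ is unknown. If their number grows with $n$, we run them one after another in windows of shrinking length, which keeps the coefficient of $n$ bounded.

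\subsection{Algorithm Description}

The first algorithm groups the slots into \emph{rounds} of $k$ slots. The $j$-th slots of all rounds form \emph{channel $j$}. In both algorithms, $c$ is a large constant.

\algbox{The $k$-channel algorithm, for each node:}{In round $i$, send on channel $j\in[k]$ with probability $\min\{1/2,\ c\,(\log^{(j)}i)/i\}$.}

The second algorithm has three parameters: an integer scale $N$, a starting rate $a\ge2^{12}$, and an integer padding $0\le P\le N$. We always assume $N\ge N_0$ for a large constant $N_0$.

\algbox{$\ladder(N,a,P)$, for each node:}{Let $A=c\log N$, $a_1=a$, and $a_{j+1}=2^{\sqrt{a_j}}$. Let $K\ge0$ be the number of indices $j$ with $a_j<A$.
\begin{enumerate}[nosep]
\item For $j=1,\dots,K$: during a window of $\lceil N/2^j\rceil+P$ slots, send with probability $a_j/N$ per slot.
\item During a final window of $2N+P$ slots, send with probability $A/N$ per slot.
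\end{enumerate}}

\subsection{Algorithm Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:up-trade}]
Let $\eta=(1-k/\kappa)/(2k+2)$, take $c\ge16/\eta$, and put $\beta=\eta/(4c)$. For a large constant $C$, we show that the $k$-channel algorithm finishes within
\[
R=\lceil\kappa d/k+Cn\varphi_k(n)\rceil
\]
rounds w.h.p. This amounts to $\kappa d+O(n\varphi_k(n))$ slots. Note that $R\ge n+d$, and that $R\ge C$ is as large as we wish. Write $L_j=\log^{(j)}R$. We may assume $L_{k+1}\ge2$, so $L_{j+1}=\log L_j$ for $j\le k$. We may also assume that in every round $i\in[\eta R,R]$ the sending probability on channel $j$ lies between $cL_j/(2R)$ and $cL_j/(\eta R)\le1/2$. Define
\[
x_j=\beta RL_{j+1}/L_j\qquad\text{and}\qquad y_j=\beta R/L_j\qquad(j\in[k]).
\]

We first check that $n\le x_k=\beta R/\varphi_k(R)$. If $R\ge n^2$, then $x_k\ge\beta R/\log R\ge\sqrt R\ge n$. Otherwise $n\le R<n^2$, which gives $\varphi_k(R)\le2\varphi_k(n)$ and $x_k\ge\beta Cn/2\ge n$.

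Let $w=\lceil\eta R\rceil$. For the analysis, skip $w$ rounds and then cut the execution into $2k$ consecutive steps: two for channel $k$, two for channel $k-1$, and so on. A step for channel $j$ counts the unjammed slots of that channel, and it ends with the round that contains the $w$-th of them. Every round of a step contains a counted slot or a jammed slot. Hence all steps end by round
\[
(2k+1)w+d\le(2k+2)\eta R+(k/\kappa)R=R.
\]

Assume at most $x_j$ nodes are active when the first step for channel $j$ begins. The contention in its counted slots is at most $x_j\cdot cL_j/(\eta R)=L_{j+1}/4$, and $4^{-L_{j+1}/4}=L_j^{-1/2}$. So Lemma~\ref{lem:thin} applies with
\[
qw\ge\tfrac12c\eta\sqrt{L_j}\ge8\sqrt{L_j}\ge\ln L_{j+1}+2=\ln(x_j/y_j)+2.
\]
Except with probability $e^{-y_j}$, at most $y_j$ nodes remain. In the second step the contention is then at most $1/4$, so $qw\ge c\eta L_j/4$. For $j\ge2$ this is at least $4L_j\ge\ln L_{j-1}+2\ge\ln(y_j/x_{j-1})+2$. Except with probability $e^{-x_{j-1}}$, at most $x_{j-1}$ nodes remain, and the induction continues. For $j=1$, Lemma~\ref{lem:thin}(b) shows that no node remains, except with probability $R^{1-c\eta/4}$.

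All $x_j$ and $y_j$ are at least $\beta R/\log R$. The total failure probability is thus at most $2ke^{-\beta R/\log R}+R^{1-c\eta/4}$, which is small enough if first $c$ and then $C$ are chosen large. Over $R$ rounds, a node's sending probabilities add up to $O(\log^2R)=O(\log^2(n+d))$.
\end{proof}

\begin{lemma}\label{lem:ladder}
In $\ladder(N,a,P)$ we have $K\le\max\{0,\log^*N-\log^*a+2\}$. The procedure takes at most $4N+(K+1)P$ slots, and a node's sending probabilities add up to $O(\log N)$. All nodes succeed, w.h.p.\ in $N$, in each of the following cases:
\begin{enumerate}[label=(\roman*),nosep]
\item at most $N/a$ nodes start it, and Eve's budget is at most $P$;
\item at most $N/A$ nodes start it, and Eve's budget is at most $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_j=\sqrt{a_j}/4$. Then $u_1\ge16$ and $u_{j+1}=2^{2u_j}/4\ge2^{u_j}\ge4u_j$. In particular,
\begin{equation}\label{eq:growth}
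\sqrt{a_j}\ge4^{j+2}.
\end{equation}
Since $a=16u_1^2\le2^{u_1}$, we also get $\log^*a_j\ge\log^*u_j\ge\log^*a+j-2$. If $K\ge1$, then $a_K<A\le N$, which gives the bound on $K$. The length is at most $3N+K+(K+1)P\le 4N+(K+1)P$. Every window has at most $3N$ slots and the $a_j$ grow at least geometrically, so the probabilities add up to $O(A)$.

In case (i), suppose at most $N/a_j$ nodes enter window $j$. The contention is at most $1$, and at least $w=\lceil N/2^j\rceil$ slots are unjammed. With $q=a_j/(4N)$, inequality~\eqref{eq:growth} gives
\[
qw\ge a_j/2^{j+2}\ge2\sqrt{a_j}\ge\ln a_{j+1}+2.
\]
By Lemma~\ref{lem:thin}(a), at most $N/\min\{a_{j+1},A\}$ nodes survive the window, except with probability $e^{-N/A}$. By induction, at most $N/A$ nodes enter the final window, except with probability $Ke^{-N/A}$. This also holds if $K=0$, because then $a\ge A$.

In both cases the final window therefore has contention at most $1$ and at least $N$ unjammed slots. By Lemma~\ref{lem:thin}(b), some node survives it with probability at most $Ne^{-A/4}$.
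\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up-total}]
(a) Let $N=C(n+d)$ for an integer constant $C\ge\max\{2^{12},N_0\}$, let $a=N/n$, and run $\ladder(N,a,d)$. Case (i) of Lemma~\ref{lem:ladder} applies. Since $N\le\max\{a,n\}^2$, we have $\log^*N\le\max\{\log^*a,\log^*n\}+1$. Together with $a\ge d/n$, this gives $K\le\lambda+3$. The time is at most $4N+(\lambda+4)d$.

(b) Run $\ladder(N,2^{12},\lfloor N/\log^*N\rfloor)$ for $N=N_0,2N_0,4N_0,\dots$. The call with scale $N$ takes $O(N)$ slots. If $d\le n^2$, case (i) applies to the first scale with $N\ge2^{12}n$ and $N/\log^*N\ge d$, and this scale is $O(n+d\log^*n)$. If $d>n^2$, case (ii) applies to the first scale with $N\ge n+d$, because $N/A\ge\sqrt N>n$. In either case $n+d\le N=O(n+d\log^*n)$. The calls up to this one take $O(N)$ slots, and their sending probabilities add up to $O(\log^2N)$.
\end{proof}

\begin{remark}\label{rem:coin}
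Suppose the nodes share fresh random bits in each slot, which Eve does not see until she has decided whether to jam it. Then $O(n+d)$ time is possible without listening. For $N=N_0,2N_0,\dots$, run $4N$ slots with the rates of $\ladder(N,2^{12},0)$. In each slot the shared bits select rate $a_j$ with probability $2^{-j-1}$ for $j\le K$, and rate $A$ otherwise. Once $N\ge2^{12}n+d$, at least $3N$ of these slots are unjammed. Split them into consecutive groups of sizes $\lceil N/2^j\rceil$ for $j\le K$, followed by a group of size $N$. The proof of Lemma~\ref{lem:ladder} applies to these groups. Indeed, by~\eqref{eq:growth}, group $j$ has $qw\ge a_j/2^{2j+3}\ge2\sqrt{a_j}$, and the last group has $qw\ge A/8$.
\end{remark}

\section{The Limited-listening Scenario}\label{sec:limited}

Fix $k\ge1$. The algorithm works in epochs of doubling scale $N$. The first phase of an epoch reduces the population from $N$ to $N/r$, where $r\approx\log^{(k+1)}N$. It alternates between \emph{probing slots}, in which successes occur with frequency proportional to the population, and \emph{data slots}, in which each node acts on its own sample of that frequency. Some nodes will draw misleading samples. Their influence is limited because no node sends with probability above $r/N$.

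\subsection{Algorithm Description}

Below, $B$ is a large integer constant, and $N_0$ is large enough in terms of $k$.

\algbox{Algorithm with limited listening, for each node:}{For $N=N_0,2N_0,4N_0,\dots$, let $r=\lceil\log^{(k+1)}N\rceil$ and $w=\lfloor N/(4r)\rfloor$, and run two phases.

\smallskip\textbf{Phase I:} Repeat the following \emph{frame} of $2w$ slots $Br$ times.
\begin{enumerate}[nosep]
\item In each of $w$ probing slots, send with probability $1/N$. Independently, toss a \emph{listening coin} that shows heads with probability $r^2/w$. Listen if it shows heads and you are not sending.
\item Let $h$ be the number of successes heard in this frame. In each of $w$ data slots, send with probability $r^2/(N\max\{h,r\})$.
\end{enumerate}
\smallskip\textbf{Phase II:} Run $\ladder(N,r,N)$.}

\subsection{Algorithm Analysis}

Call a frame \emph{clear} if at most $w/2$ of its slots are jammed. Let $\sigma=4^{-65}/48$.

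\begin{lemma}\label{lem:frame}
Fix a history after which a frame begins with $x$ active nodes, where $N/r<x\le N$. The probability that the frame is clear and contains fewer than $\sigma w/4$ successes is $e^{-\Omega(\sqrt N)}$.
\end{lemma}

\begin{proof}
Since $2w<x/2$, between $x/2$ and $x$ nodes are active throughout the frame. An unjammed probing slot is therefore a success with probability between $x/(8N)$ and $x/N$. Let $Z$ be the number of successful probing slots, and let $\mu=xw/N\ge\sqrt N$. By Lemma~\ref{lem:chernoff}, except with probability $e^{-\Omega(\mu)}$, either more than $w/2$ probing slots are jammed or
\begin{equation}\label{eq:Z}
\mu/32\le Z\le2\mu.
\end{equation}

Imagine that all $x$ nodes keep tossing listening coins after they leave. Let $\xi_{u,i}$ indicate that the coin of node $u$ shows heads in the $i$-th successful probing slot. For $i>Z$, use fresh coins. The outcome of a slot is determined without looking at that slot's listening coins. Hence the $\xi_{u,i}$ are independent, each with mean $r^2/w$, even against an adaptive adversary. A node $u$ that is still active after the probing slots sent in none of the successful ones, so its count is $h_u=\sum_{i\le Z}\xi_{u,i}$.

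Let $\nu=\mu r^2/w=xr^2/N$, and note that $\nu>r$. Call $u$ \emph{accurate} if
\[
\sum_{i\le\lceil\mu/32\rceil}\xi_{u,i}\ge\nu/64
\qquad\text{and}\qquad
\sum_{i\le\lfloor2\mu\rfloor}\xi_{u,i}\le12\nu.
\]
Nodes are inaccurate independently, each with probability at most $e^{-\nu/256}+2^{-12\nu}\le1/(24r)$, since $r$ is large. So at most $x/(4r)$ nodes are inaccurate, except with probability $2^{-x/(4r)}\le2^{-\sqrt N}$.

Condition on an outcome of the probing slots and the fresh coins for which this bound and~\eqref{eq:Z} hold. An accurate active node has $\max\{h_u,r\}\in[\nu/64,12\nu]$, so its sending probability in the data slots lies in $[1/(12x),64/x]$. At least $x/4$ accurate nodes are active at all times, and every node sends with probability at most $r/N\le1/2$. The contention of each data slot is thus at least $1/48$ and at most $64+\frac{x}{4r}\cdot\frac rN\le65$. Each unjammed data slot is then a success with probability at least $\sigma$. A clear frame has at least $w/2$ such slots, and Lemma~\ref{lem:chernoff} finishes the proof.
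\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up-listen}]
Consider the first epoch with $N\ge n+d$. By a union bound, w.h.p.\ in $N$ the event of Lemma~\ref{lem:frame} occurs in none of its frames. Since $w\ge N/(8r)$, at most $2N/w\le16r$ frames are not clear, and at most $4N/(\sigma w)\le32r/\sigma$ frames contain $\sigma w/4$ or more successes. If $B>16+32/\sigma$, some frame must therefore begin with at most $N/r$ nodes. By Lemma~\ref{lem:ladder}(i), all remaining nodes then succeed in Phase II, w.h.p.\ in $N$.

In any epoch, $\log^*r\ge\log^*N-k-1$, so Phase II has $K\le k+3$. The epoch thus takes $O(N)$ slots. A node's sending probabilities in it are bounded by numbers with sum $O(r+\log N)=O(\log N)$. Its listening probabilities add up to at most $Br^3=O(\log^{(k)}N)$. Summing over the $O(\log(n+d))$ epochs gives the three bounds.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

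All three lower bounds follow from Lemma~\ref{lem:main} below. We state it for algorithms that may listen.

Fix an algorithm, the number of nodes, and a horizon $T$. Run node $u$ on its random tape as though every slot were jammed. Let $S_u\subseteq[T]$ be the slots in which it sends, and $Q_u\subseteq[T]$ the slots in which it listens. The pairs $(S_u,Q_u)$ of different nodes are independent. This is all that Lemma~\ref{lem:main} uses about their distribution.

Also fix a set $J_0\subseteq[T]$ of slots that Eve is going to jam. For a listening-free algorithm, take $J_0=\emptyset$. A node with $Q_u\subseteq J_0$ receives the feedback of a jammed slot whenever it listens or sends unsuccessfully, with or without collision detection. \emph{Until it succeeds, such a node therefore sends exactly in the slots of $S_u$.}

\begin{definition}\label{def:light}
Let $\F$ be a family of subsets of $[T]$. Node $u$ is an \emph{$\F$-node} if $Q_u\subseteq J_0$ and $S_u\in\F$. The \emph{weight} $\wt(\F)$ is the expected number of $\F$-nodes.

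Fix $0<\gamma\le1/4$. A pair $(\F,z)$ is a \emph{level} if $2^{13}\le z\le\sqrt T$ and $\wt(\F)\ge T/(\gamma z)$. A \emph{block} of this level is a subset of $[T]$ of size
\[
b=\left\lfloor\frac{T}{64z\log z}\right\rfloor.
\]
A block $D$ is \emph{light} if $\wt(\{S\in\F:S\cap D\ne\emptyset\})\le\gamma\wt(\F)$.
\end{definition}

Weights and light blocks depend only on the distribution of the pairs $(S_u,Q_u)$, so an oblivious adversary can determine them. Since $T\ge z^2\ge64z\log z$, we have $b\ge1$, and hence
\begin{equation}\label{eq:b}
T/b\le128z\log z.
\end{equation}

The first lemma says that $\F$-nodes make little progress if no light block is available to them.

\begin{lemma}\label{lem:stall}
Let $(\F,z)$ be a level, and let $H\subseteq[T]$ contain no light block. Suppose Eve jams a fixed set $J\supseteq J_0$ such that $S\subseteq J\cup H$ for all $S\in\F$. Then, with probability at least $1-2e^{-\sqrt T/16}$, at least $\sqrt T$ nodes are active after slot $T$.
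\end{lemma}

\begin{proof}
For a block $D\subseteq H$, let $X_D$ be the number of $\F$-nodes $u$ with $S_u\cap D\ne\emptyset$. This is a sum of independent indicators. As $D$ is not light, $\mathbb{E}[X_D]>\gamma\wt(\F)\ge T/z\ge2b$. So $\Pr[X_D\le b]\le e^{-T/(8z)}$. By~\eqref{eq:b}, and because $128e\log z\le z$ for $z\ge2^{13}$, the number of blocks is at most
\[
(eT/b)^b\le z^{2b}\le e^{T/(32z)}.
\]
Hence $X_D>b$ holds for all blocks $D\subseteq H$ at once, except with probability $e^{-3T/(32z)}\le e^{-\sqrt T/16}$. Moreover, $\wt(\F)\ge4T/z$. So there are at least $2T/z$ $\F$-nodes, except with probability $e^{-T/(2z)}\le e^{-\sqrt T/16}$.

Assume both events hold. We claim that fewer than $b$ $\F$-nodes succeed by slot $T$. Otherwise, let $U$ consist of the first $b$ $\F$-nodes that succeed, and let $D$ be the set of slots in which they do. Each of these slots is unjammed and lies in a member of $\F$, so $D$ is a block inside $H$. Since $X_D>b$, there are an $\F$-node $u\notin U$ and a slot $t\in S_u\cap D$. By the choice of $U$, node $u$ is still active in slot $t$, so it sends in that slot. But a node of $U$ succeeds in slot $t$, a contradiction.

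At least $2T/z-b\ge T/z\ge\sqrt T$ nodes therefore remain.
\end{proof}

The second lemma lets Eve neutralize many light blocks cheaply, if she is content with a smaller family.

\begin{lemma}\label{lem:refine}
Let $(\F,z)$ be a level, and let $\Delta$ be a union of pairwise disjoint light blocks. There are a family $\F'\subseteq\F$ and a set $E\subseteq\Delta$ such that
\[
|E|\le2\gamma|\Delta|,\qquad
S\cap\Delta\subseteq E\ \text{ for all }S\in\F',\qquad
\wt(\F')\ge\frac{T}{\gamma z^{130z}}.
\]
\end{lemma}

\begin{proof}
Let the blocks be $D_1,\dots,D_m$. If $m=0$, take $\F'=\F$ and $E=\emptyset$. Otherwise, define the \emph{pattern} of $S\in\F$ as $I(S)=\{i:S\cap D_i\ne\emptyset\}$. Every block is light, so the weighted average of $|I(S)|$ over $\F$ is at most $\gamma m$. By Markov's inequality, the sets with $|I(S)|\le2\gamma m$ carry at least half the weight. There are at most $2^m$ patterns. So for some $I$ with $|I|\le2\gamma m$, the family $\F'=\{S\in\F:I(S)=I\}$ has weight at least $2^{-m-1}\wt(\F)$.

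Let $E=\bigcup_{i\in I}D_i$. The first two properties are immediate. By~\eqref{eq:b} we have $m\le128z\log z$, so $2^{m+1}z\le z^{130z}$. This gives the third.
\end{proof}

\begin{lemma}\label{lem:main}
Let $k\ge1$ be an integer, $0<\gamma\le1/4$, and $z\ge2^{13}$, and suppose
\begin{equation}\label{eq:cond}
260\,z\log z\le\log^{(k)}T.
\end{equation}
Suppose the expected number of nodes with $Q_u\subseteq J_0$ is at least $T/(\gamma z)$. Then there is a fixed set $J\supseteq J_0$ with
\[
|J|\le|J_0|+\Bigl(\frac1{k+1}+2\gamma\Bigr)T
\]
such that, if Eve jams $J$, at least $\sqrt T$ nodes are active after slot $T$ with probability at least $1-2e^{-\sqrt T/16}>1/2$.
\end{lemma}

\begin{proof}
Let $z_0=z$ and $z_{j+1}=z_j^{130z_j}$. We first show that $z_k\le\sqrt T$. Put $\psi(v)=260v\log v$. Then $z_{j+1}^2=2^{\psi(z_j)}$, and $\psi(v)\le v^2$ for $v\ge2^{13}$. So if $j<k$ and $\psi(z_j)\le\log^{(k-j)}T$, then
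\[
\psi(z_{j+1})\le z_{j+1}^2\le\log^{(k-j-1)}T.
\]
Starting from~\eqref{eq:cond}, we arrive at $z_k^2\le T$. Thus $2^{13}\le z_j\le\sqrt T$ for $0\le j\le k$. In particular $\sqrt T\ge2^{13}$, so the stated probability exceeds $1/2$.

Let $\F_0$ be the family of all subsets of $[T]$, and let $H_0=[T]$. By assumption, $(\F_0,z_0)$ is a level. For $j=0,\dots,k$, proceed as follows. Choose a maximal collection of pairwise disjoint light blocks of the level $(\F_j,z_j)$ inside $H_j$. Let $\Delta_j$ be their union, and let $H_{j+1}=H_j\setminus\Delta_j$. By maximality, $H_{j+1}$ contains no light block of $(\F_j,z_j)$. If $j<k$, apply Lemma~\ref{lem:refine} to $\Delta_j$. It yields a set $E_j\subseteq\Delta_j$ and a family $\F_{j+1}\subseteq\F_j$ such that $(\F_{j+1},z_{j+1})$ is a level.

The sets $\Delta_0,\dots,\Delta_k$ are disjoint, so $|\Delta_j|\le T/(k+1)$ for some $j$. For this $j$, let
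\[
J=J_0\cup E_0\cup\dots\cup E_{j-1}\cup\Delta_j.
\]
The size bound follows from $\sum_{i<j}|E_i|\le2\gamma\sum_{i<j}|\Delta_i|\le2\gamma T$. The sets $\Delta_0,\dots,\Delta_j,H_{j+1}$ partition $[T]$. For each $i<j$, every $S\in\F_j$ belongs to $\F_{i+1}$ and so satisfies $S\cap\Delta_i\subseteq E_i$. Hence $S\subseteq J\cup H_{j+1}$. Now apply Lemma~\ref{lem:stall} to the level $(\F_j,z_j)$ with $H=H_{j+1}$.
\end{proof}

For a listening-free algorithm, the hypothesis on the expected number of nodes simply reads $T\le\gamma zn$. The two time lower bounds now come down to choosing parameters.

\begin{proof}[Proof of Theorem~\ref{thm:low-trade}]
Since $\kappa<k+1$, there are constants $0<\gamma\le1/4$ and $\delta>0$ with $\kappa(\frac1{k+1}+2\gamma)\le1-\delta$. For large $n$, let
\[
z=\varphi_k(n)/260,\qquad T=\lfloor\gamma zn\rfloor,\qquad d=\Bigl\lfloor\Bigl(\frac1{k+1}+2\gamma\Bigr)T\Bigr\rfloor.
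\]
Then $z\ge2^{13}$ and $T\ge n$. Also,
\[
260z\log z\le\varphi_k(n)\log^{(k+1)}n=\log^{(k)}n\le\log^{(k)}T.
\]
By Lemma~\ref{lem:main}, some oblivious adversary with budget $d$ keeps nodes active beyond slot $T$ with probability more than $1/2$. Therefore $f(n)+\kappa d>T$. As $\kappa d\le(1-\delta)T$, we obtain $f(n)>\delta T=\Omega(n\varphi_k(n))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low-total}]
Jamming the first $d$ slots shows that $T^*\ge n+d$. Let $k=\lambda-\log^*\lambda-6$ and $T=(k-2)d$. It remains to show $T^*\ge T$, and we may assume $T>n$. Then $k\ge3$ and $\lambda=\log^*n-\log^*(d/n)$.

Take $\gamma=1/k^2$ and $z=\max\{2^{13},k^3d/n\}$, so that $T\le\gamma zn$. With $v=\max\{2^{13},\lambda,d/n\}$, we have $260z\log z\le z^2\le v^8\le2^v$. Since $\log^*(2^{13})=4$,
\[
\log^*(260z\log z)\le1+\log^*v\le5+\log^*\lambda+\log^*(d/n)=\log^*n-k-1.
\]
On the other hand, $\log^*(\log^{(k)}T)\ge\log^*n-k$. Because $\log^*$ is non-decreasing, \eqref{eq:cond} holds. The set $J$ given by Lemma~\ref{lem:main} has size at most
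\[
\Bigl(\frac1k+\frac2{k^2}\Bigr)(k-2)d=\frac{k^2-4}{k^2}\,d\le d.
\]
So Eve can afford to jam it, and $T^*>T$.
\end{proof}

For the last theorem, we look for a time scale at which nodes listen rarely. At that scale, a small set $J_0$ covers all the listening slots of many nodes.

\begin{proof}[Proof of Theorem~\ref{thm:low-listen}]
Choose constants $\delta>0$ and $0<\gamma\le1/4$ such that $1/\gamma$ is an integer and
\begin{equation}\label{eq:budget}
C\delta+\kappa\Bigl(\frac1{k+1}+5\gamma\Bigr)\le1.
\end{equation}
Let $d$ be large, and let $Q\subseteq[d]$ be the set of slots in which a node listens when all of $[d]$ is jammed. The algorithm is uniform, so the distribution of $Q$ does not depend on the node or on the number of nodes. Let $g$ be any number with $\Pr[|Q|\le g]\ge1/2$. We must show that $g=\Omega(\log d\,\log^{(k+1)}d)$.

There are $m=\Theta(\log d)$ powers $T$ of $1/\gamma$ in $[\sqrt d,d]$, and the corresponding intervals $(\gamma T,T]$ are disjoint. Conditioned on $|Q|\le g$, one of these intervals contains at most $g/m$ elements of $Q$ in expectation. Fix this $T$, and let $L=\lfloor2g/m\rfloor+1$. By Markov's inequality,
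\[
\Pr\bigl[\,|Q\cap(\gamma T,T]|\le L\,\bigr]\ge1/4.
\]

Suppose for contradiction that $L\le(\gamma/2)\log^{(k+1)}T$. Split $(\gamma T,T]$ into $L/\gamma$ pieces, each with at most $\gamma T/L+1$ slots. Any set of at most $L$ slots of this interval is covered by $L$ pieces. The number of ways to select $L$ pieces is at most $2^{L/\gamma}\le(\log^{(k)}T)^{1/2}$. Hence there is a set $J_0$, consisting of $[\gamma T]$ and $L$ pieces, with
\[
|J_0|\le2\gamma T+L\le3\gamma T
\qquad\text{and}\qquad
\Pr[Q\cap[T]\subseteq J_0]\ge\frac1{4(\log^{(k)}T)^{1/2}}.
\]

Now run the algorithm with $n=\lfloor\delta T\rfloor\ge\delta T/2$ nodes. By uniformity, each $Q_u$ is distributed as $Q\cap[T]$. So the expected number of nodes with $Q_u\subseteq J_0$ is at least $T/(\gamma z)$, where $z=8(\log^{(k)}T)^{1/2}/(\gamma\delta)$. Since $T\ge\sqrt d$ is large, $z\ge2^{13}$ and~\eqref{eq:cond} holds. Lemma~\ref{lem:main} gives a set of $d'\le(\frac1{k+1}+5\gamma)T$ slots whose jamming keeps nodes active beyond slot $T$ with probability more than $1/2$. But $Cn+\kappa d'\le T$ by~\eqref{eq:budget}. This contradicts the time guarantee.

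Therefore $2g/m+1\ge L>(\gamma/2)\log^{(k+1)}\sqrt d$, and the bound on $g$ follows.
\end{proof}

\begin{remark}\label{rem:sic}
Theorems~\ref{thm:low-trade} and~\ref{thm:low-total} also hold for a receiver that uses successive interference cancellation, as in coded slotted ALOHA with repeated packets~\cite{PLC14}. Here node $u$ sends its packet in all slots of $S_u$, and jammed slots are erased. The receiver may decode a packet from any unjammed slot whose other packets are already decoded, in any order. Only Lemma~\ref{lem:stall} has to be checked. Let $U$ be the first $b$ $\F$-nodes in decoding order, and let $D$ be the slots from which they are decoded. These slots are distinct and lie in $H$. Every $\F$-node that sends in $D$ belongs to $U$, which again contradicts $X_D>b$.
\end{remark}

\section{Future Work}\label{sec:future}

\underline{\emph{Remaining cases for uniform algorithms.}} Our trade-off bounds do not determine the optimal $f$ when $\kappa$ is exactly an integer. Also, we attain $O(n+d+\lambda d)$ for all $n$ and $d$ only when the parameters are known. We have not determined whether one uniform listening-free algorithm can attain it for all $n$ and $d$ at once.

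\smallskip\underline{\emph{The exact listening cost for a given $\kappa$.}} Theorems~\ref{thm:up-listen} and~\ref{thm:low-listen} identify the form of the dependence on $d$, but they do not match for a fixed coefficient $\kappa$. The algorithm of Section~\ref{sec:limited} loses large constant factors in time. It would be interesting to know whether listening cost has a staircase of its own, and whether collision detection shifts it.

\smallskip\underline{\emph{Secret shared randomness.}} By Remark~\ref{rem:coin}, shared random bits hidden from Eve remove the $\log^*n$ overhead. That algorithm uses fresh bits in every slot. How many shared bits are really needed?

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Fix a set of $s$ nodes that are active at the start. Successes of different nodes in one slot are disjoint events. So, as long as all $s$ nodes are active, each counted slot removes one of them with conditional probability at least $sq$. All of them survive $w$ counted slots with probability at most $e^{-sqw}$.

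Part (b) is the union bound for $s=1$. For part (a), take $s=\lfloor y\rfloor+1>y$. There are at most $(ex/s)^s$ sets of $s$ nodes, so
\[
\Pr[Y>y]\le\Bigl(\frac{ex}{s}\,e^{-qw}\Bigr)^s\le\Bigl(\frac{y}{es}\Bigr)^s\le e^{-y}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BCGY24} I.~Banicescu, T.~Chakraborty, S.~Gilbert, and M.~Young. A survey on adversarial contention resolution. arXiv:2403.03876, 2024.

\bibitem{BFH05} M.~A. Bender, M.~Farach-Colton, S.~He, B.~C. Kuszmaul, and C.~E. Leiserson. Adversarial contention resolution for simple channels. In \emph{SPAA}, 2005.

\bibitem{BFGKY24} M.~A. Bender, J.~T. Fineman, S.~Gilbert, J.~Kuszmaul, and M.~Young. Fully energy-efficient randomized backoff: Slow feedback loops yield fast contention resolution. In \emph{PODC}, 2024. arXiv:2302.07751.

\bibitem{BKKP20} M.~A. Bender, T.~Kopelowitz, W.~Kuszmaul, and S.~Pettie. Contention resolution without collision detection. In \emph{STOC}, 2020. arXiv:2004.08039.

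\bibitem{BKPY16} M.~A. Bender, T.~Kopelowitz, S.~Pettie, and M.~Young. Contention resolution with log-logstar channel accesses. In \emph{STOC}, 2016.

\bibitem{CCD26} Z.~Cai, K.~Chen, S.~Du, T.~Kopelowitz, S.~Pettie, and B.~Plosk. Contention resolution, with and without a global clock. arXiv:2602.12070, 2026.

\bibitem{CKPWZ17} Y.-J. Chang, T.~Kopelowitz, S.~Pettie, R.~Wang, and W.~Zhan. Exponential separations in the energy complexity of leader election. In \emph{STOC}, 2017. arXiv:1609.08486.

\bibitem{CJZ21} H.~Chen, Y.~Jiang, and C.~Zheng. Tight trade-off in contention resolution without collision detection. In \emph{PODC}, 2021. arXiv:2102.09716.

\bibitem{DKS22} G.~De~Marco, D.~R. Kowalski, and G.~Stachowiak. Time and energy efficient contention resolution in asynchronous shared channels. arXiv:2209.14140, 2022.

\bibitem{DPTRU02} C.~Di, D.~Proietti, I.~E. Telatar, T.~J. Richardson, and R.~L. Urbanke. Finite-length analysis of low-density parity-check codes on the binary erasure channel. \emph{IEEE Transactions on Information Theory}, 48(6), 2002.

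\bibitem{GT92} M.~Ger\'eb-Graus and T.~Tsantilas. Efficient optical communication in parallel computers. In \emph{SPAA}, 1992.

\bibitem{GL85} R.~I. Greenberg and C.~E. Leiserson. Randomized routing on fat-trees. In \emph{FOCS}, 1985.

\bibitem{IBGP14} M.~Ivanov, F.~Br\"annstr\"om, A.~Graell~i~Amat, and P.~Popovski. Error floor analysis of coded slotted ALOHA over packet erasure channels. arXiv:1412.2888, 2014.

\bibitem{JZ22} Y.~Jiang and C.~Zheng. Robust and optimal contention resolution without collision detection. In \emph{SPAA}, 2022. arXiv:2111.06650.

\bibitem{LW11} C.~Lenzen and R.~Wattenhofer. Tight bounds for parallel randomized load balancing. In \emph{STOC}, 2011.

\bibitem{MU17} M.~Mitzenmacher and E.~Upfal. \emph{Probability and Computing}. Cambridge University Press, 2nd edition, 2017.

\bibitem{PLC14} E.~Paolini, G.~Liva, and M.~Chiani. Coded slotted ALOHA: A graph-based method for uncoordinated multiple access. arXiv:1401.1626, 2014.

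\end{thebibliography}

\end{document}
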